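# Task Replication with a Common Deadline: Near-Optimal Policy under Decreasing Failure Rates, a Converse and Performance Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an encounter-based vehicular cloud, a roadside unit holds $N$ tasks with a common deadline and gives one replica to each passing vehicle. Replicas have i.i.d. service times and cannot be recalled. Jiang, Zhou, Guo and Niu showed that balanced task assignment (BETA) is optimal for exponential service times, and asked what replaces it for other distributions. We prove a dichotomy. If the service time has a decreasing failure rate, then BETA with cyclic tie-breaking is within $\sqrt{8/N}$ of the least deadline violation probability. This holds for every sequence of vehicle arrivals and every deadline, even against policies that know the arrivals in advance. The order $N^{-1/2}$ is tight for this policy. For every other continuous distribution with unbounded support and a hazard rate that is continuous beyond the minimum service time, every online policy loses a constant on some arrival sequence. For decreasing failure rates, Poisson traffic and short deadlines, we also find the exact large-system violation probability. It reaches zero at a finite load, and for exponential service it follows a squared-cosine law.

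**Index Terms:** Vehicular cloud computing, task replication, hard deadline, decreasing failure rate, discrete convexity.

## I. Introduction

A roadside unit (RSU) can use passing vehicles as servers. It hands a task to a vehicle and receives the output when that vehicle next reaches the infrastructure. Because this delay is random, the RSU replicates tasks. A replica cannot be withdrawn, so when a task finishes, its other replicas are wasted. The basic question is which task each vehicle should carry.

Jiang, Zhou, Guo and Niu [1] answered it for exponential service times and a common deadline. Their balanced-task-assignment (BETA) policy chooses an unfinished task with the fewest replicas. They left open non-exponential service times and non-identical deadlines, and conjectured that a utility function would extend BETA to both. The first question matters in practice, since measured inter-contact times of mobile devices follow a power law over a wide range [2]. Without memorylessness, the state contains the age of every replica, and one task can be better served than another now but worse served later.

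Later work on vehicular replication optimizes the number of simultaneous replicas or learns which vehicles to use [3], [4]. With a fixed set of servers, even spreading is optimal for geometric service times [5]. Ageing properties of the service time are known to govern the value of replication when replicas can be cancelled [6]–[8]. Those arguments rely on reusing the freed servers, which is impossible here. Our problem is also a restless bandit with delayed feedback [9], [10]. Lagrangian policies for finite-horizon bandits lose $O(\sqrt N)$ in total [11], but they are computed from the model, and their guarantees depend on the horizon.

Our contributions are as follows. Service times are i.i.d. throughout.

- **One policy for all decreasing failure rate (DFR) distributions.** With a common deadline, cyclic BETA misses at most $\sqrt{8N}$ more tasks in expectation than the best policy that knows the distribution, the deadline and all future arrivals. The bound involves no other parameter, and its order is tight for this policy (Theorems 1–3).
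- **A converse.** For every non-DFR distribution that is regular in the sense of Section IV, every online policy misses $\Omega(N)$ more tasks than necessary on some traffic (Theorem 4). The same can happen with two deadlines and exponential service (Proposition 1). In these cases no utility function is asymptotically optimal on all traffic.
- **The violation law.** For DFR service, Poisson traffic and short deadlines, the optimal violation probability converges to a limit given by a Volterra equation. The limit is zero beyond a finite threshold, which the Rayleigh approximation of [1] does not show (Theorem 5).

The main step is a convexity theorem. Interpolating over a triangulation of the integer lattice to prove that regular sequences are optimal is an idea of Hajek [12], related to Lovász's extension [13]. Their criterion is a submodularity inequality. We have only a weighted inequality of single-crossing type (cf. [14]). It yields convexity after a change of coordinates, from replicas scheduled to vehicles consumed.

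Section II gives the model and Section III solves a relaxation. Section IV contains the dichotomy. Sections V–VII treat performance and road traffic, and Section VIII concludes. Longer proofs are in the appendices.

We write $e_j$ for the $j$-th unit vector, $\mathbf 1$ for the all-ones vector, $\mathbb I(\cdot)$ for an indicator and $y^+=\max(y,0)$. Floors and inequalities act on vectors componentwise.

## II. System Model and Problem Formulations

The RSU holds $N$ tasks at time $0$, all with deadline $D$. We make two assumptions.

1. *Arbitrary traffic.* Finitely many vehicles meet the RSU at arbitrary times in $[0,D)$, possibly simultaneously. Each can be given one unfinished task at its meeting time. Random traffic independent of the service times is covered by conditioning.
2. *General service times.* Each replica returns after an independent time $Y\in(0,\infty]$, where $S(t)=\Pr\{Y>t\}>0$ for all $t$. A task finishes when its first replica returns.

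Let $K=-\log S$, so that $K(0)=0$. The distribution is **DFR** if $K$ is concave on $[0,\infty)$. Examples are the exponential and Lomax distributions, Weibull and gamma distributions with shape at most one, and all mixtures of exponentials [15]. The last example models vehicles with i.i.d. unobserved return rates.

A policy may randomize and observes all returns as they occur. It knows $N$, $D$ and $S$. A *prescient* policy also knows the whole traffic, whereas an *online* policy knows only the vehicles that have arrived. Neither sees service times in advance.

The violation probability $P_\pi$ is the expected fraction of tasks unfinished at the deadline under policy $\pi$. Its infimum over prescient policies is $P^*$.

## III. Linear Programming Based Approach

### A. Schedules and Plans

Group the vehicles into epochs $t_1\le\dots\le t_m$, with $Na_j$ vehicles at epoch $j$, and put $t_{m+1}=D$. Define

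$$\mathcal C=\{\theta\in\mathbb R^m:0\le\theta_1\le\dots\le\theta_m\},\qquad \theta_0=0 .$$

A *schedule* is an integer point $R\in\mathcal C$. It gives a task $n_j=R_j-R_{j-1}$ replicas at epoch $j$, provided that the task is still unfinished. Put

$$U_l(R)=\prod_{j<l}S(t_l-t_j)^{n_j},\qquad A_l(R)=n_lU_l(R),\qquad Q(R)=U_{m+1}(R).$$

These are the probability of being unfinished at epoch $l$, the expected number of vehicles used there, and the probability of missing the deadline.

A *plan* is a probability distribution on schedules with $\mathbb E A(R)\le a$. Our benchmark is the linear program

$$\text{minimize }\ \mathbb E Q(R)\quad\text{subject to}\quad \mathbb E A(R)\le a. \tag{1}$$

**Lemma 1.** *Every policy $\pi$ induces a plan with $\mathbb EQ(R)=P_\pi$. If $\pi$ is online and the epoch times are distinct, the law of $(R_1,\dots,R_j)$ does not depend on the traffic after $t_j$.*

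*Proof.* We use a device from matching with stochastic rewards [16]. Draw an independent service time for every vehicle–task pair. Let $R(i)$ be the schedule that task $i$ receives when all its service times are replaced by $\infty$. This modified run is independent of the true service times of task $i$, and agrees with the true run until that task finishes. Given the modified run, task $i$ therefore uses $A_j(R(i))$ vehicles of epoch $j$ on average, and misses the deadline with probability $Q(R(i))$. Take the law of $R(i)$ for a uniformly random $i$. For an online policy, the modified run up to $t_j$ does not involve later traffic. ∎

### B. The Cyclic Solution

For $\theta\in\mathcal C$, the *cyclic distribution* is the law of $\lfloor\theta+x\mathbf 1\rfloor$ with $x$ uniform on $[0,1)$. It describes a pointer that has gone $\theta_j$ times around a circle of tasks by the end of epoch $j$. Let $A(\theta)$ and $Q(\theta)$ be the means of $A$ and $Q$ under this law. At integer points they agree with the earlier definitions.

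**Lemma 2.** *The map $A:\mathcal C\to\mathbb R_+^m$ is a bijection, and bounded sets have bounded preimages.*

*Proof.* We have

$$A_j(\theta)=\int_0^1\big(\lfloor\theta_j+x\rfloor-\lfloor\theta_{j-1}+x\rfloor\big)\,U_j(\lfloor\theta+x\mathbf 1\rfloor)\,dx .$$

The factor $U_j$ depends only on $\theta_1,\dots,\theta_{j-1}$ and is at least $S(D)^{\theta_{j-1}+1}$. So $A_j$ increases continuously and strictly from $0$ to $\infty$ as $\theta_j$ increases from $\theta_{j-1}$, with at least this slope. Both claims follow by induction on $j$. ∎

Thus exactly one cyclic plan uses all the vehicles. Its value is

$$\Phi(a)=Q(A^{-1}(a)).$$

**Theorem 1.** *If the service time is DFR, then $\Phi$ is convex and nonincreasing on $\mathbb R_+^m$, and $\Phi(a)$ is the optimal value of (1).*

*Proof.* See Appendix A. ∎

## IV. Cyclic Balanced Task Assignment

**Definition 1.** The *cyclic BETA policy* scans the tasks in the order $1,\dots,N,1,\dots$, skips finished tasks, and gives each vehicle the next unfinished one.

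**Remark 1.** The chosen task has the fewest replicas among the unfinished tasks, so this is BETA with a specific tie-breaking rule. It uses no clock and no knowledge of $S$ or $D$.

**Theorem 2.** *Let the service time be DFR. For every $N$, every common deadline and every traffic, cyclic BETA satisfies*

$$\Phi\le P^*\le P_{\rm BETA}\le\Phi+\sqrt{8/N},$$

*where $\Phi$ is evaluated with one epoch per vehicle and $a_j=1/N$.*

*Proof.* See Appendix B. ∎

**Remark 2.** The policy does not depend on $S$, so the gap $\sqrt{8/N}$ also holds when $S$ and the traffic depend on a common random road condition. It suffices that the service times be i.i.d. and DFR given that condition and the traffic.

**Theorem 3.** *For the DFR distribution $S(t)=2^{-\min(t,2)}$ and $D=5$, there is $c>0$ such that, for all large $N$, some traffic has $P_{\rm BETA}\ge P^*+c/\sqrt N$.*

*Proof.* See Appendix C. ∎

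Call a distribution *regular* if $K$ is finite and continuous, vanishes exactly on $[0,\tau]$ for some $\tau\ge0$, and has a continuous derivative on $(\tau,\infty)$. All Weibull, gamma, lognormal, Pareto and shifted exponential distributions are regular.

**Theorem 4.** *Let the service time be regular and not DFR. There are a deadline $D$ and a constant $c>0$ such that, for all large $N$, every online policy $\pi$ has $P_\pi\ge P^*+c$ on some traffic with $O(N)$ vehicles.*

*Proof.* See Appendix D. ∎

Theorems 2 and 4 give the dichotomy.

**Corollary 1.** *For a regular distribution and a common deadline, the following are equivalent.*

1. *The distribution is DFR.*
2. *For every $D$, there are online policies with $P_\pi-P^*\to0$ as $N\to\infty$, uniformly over all traffic.*
3. *For every $D$, cyclic BETA has this property.*

A common deadline cannot be dropped, even for exponential service.

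**Proposition 1.** *Let $S(t)=2^{-t}$ and $N=2n$. Let $n$ tasks have deadline $1$ and the others deadline $2$. Every online policy has $P_\pi\ge P^*+1/16$ on some traffic.*

*Proof.* Send $n$ vehicles at time $0$, and let $yn$ be the expected number given to the early tasks. If no more vehicles come, the policy finishes at most $3n/4-yn/4$ tasks on time in expectation, while $3n/4$ is achievable. If $3n$ vehicles come at time $1$, it finishes at most $n+yn/2$, while $n/2+7n/8$ is achievable. The larger of the two losses is at least $n/8$. ∎

**Remark 3.** These lower bounds cover every utility function of replica counts, replica ages, deadlines and past traffic. They do not exclude a policy tuned to a known traffic law.

## V. Performance Analysis

Let vehicles arrive as a Poisson process of rate $\lambda$, and average the violation probabilities over the traffic. Let $K=\beta K_0$, where $K_0\not\equiv0$ is the cumulative hazard of a fixed DFR distribution. The *short deadline regime* is

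$$N\to\infty,\qquad\beta\to0,\qquad\lambda\beta/N\to\gamma\in(0,\infty), \tag{2}$$

with $D$ fixed. Each replica is then unlikely to return in time, but each task receives many replicas.

**Theorem 5.** *In regime (2), both $P^*$ and $P_{\rm BETA}$ converge to $e^{-H(D)}$, where $H$ solves*

$$H(t)=\gamma\int_0^tK_0(t-s)\,e^{H(s)}\,ds \tag{3}$$

*up to its blow-up time, and $H=\infty$ from that time on. The limit is nonincreasing in the kernel $\gamma K_0$ on $[0,D]$.*

*Proof.* See Appendix E. ∎

**Corollary 2.** *In regime (2) with exponential service, $K_0(t)=t$, the limit is*

$$\cos^2\!\Big(\min\big\{D\sqrt{\gamma/2},\ \pi/2\big\}\Big). \tag{4}$$

*For every DFR shape $K_0$, the limit is zero whenever $\gamma DK_0(D)\ge\pi^2/2$. The constant $\pi^2/2$ cannot be lowered.*

*Proof.* For $K_0(t)=t$, equation (3) reads $H''=\gamma e^H$ with $H(0)=H'(0)=0$. Its solution is $-2\log\cos(t\sqrt{\gamma/2})$. This gives (4) and the sharpness of the constant. In general, concavity gives $K_0(t)\ge tK_0(D)/D$ on $[0,D]$, and monotonicity in the kernel applies. ∎

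**Remark 4.** The Rayleigh approximation in [1] is $e^{-\gamma D^2/2}$ in our notation. It comes from a comparison policy that keeps replicating finished tasks. BETA concentrates the vehicles on the remaining tasks. This produces the factor $e^{H}$ in (3), and with it the finite threshold.

## VI. Implications on Road Traffic

Let $L$ be the vehicle density and $V(L)$ the speed, so that $\lambda$ is proportional to the flow $LV(L)$. Suppose that the distance a vehicle travels before delivering its output is Weibull with shape $\xi\in(0,1]$. Then $K(t)=\beta(V(L)t)^\xi$.

**Corollary 3.** *In this model and regime (2), a density that maximizes $LV(L)^{1+\xi}$ minimizes the limiting optimal violation probability for every deadline. For $V(L)=V_{\max}(1-L/L_{\max})$, this density is*

$$L^\dagger=\frac{L_{\max}}{2+\xi}.$$

*Proof.* The kernel in (3) is proportional to $LV(L)^{1+\xi}t^\xi$. Apply Theorem 5 and maximize the coefficient. ∎

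**Remark 5.** For $\xi=1$ this confirms, for the exact limit, the density $L_{\max}/3$ that [1] obtained from an upper bound. Heavier tails move the best density toward $L_{\max}/2$, which maximizes traffic flow.

## VII. Numerical Results

The table evaluates the two formulas for exponential service. It is not a simulation.

| $\gamma D^2$ | 1 | 2 | 3 | 4 | $\pi^2/2$ |
|---|---|---|---|---|---|
| Rayleigh approximation [1] | 0.607 | 0.368 | 0.223 | 0.135 | 0.085 |
| Exact limit (4) | 0.578 | 0.292 | 0.115 | 0.024 | 0 |

The formulas are close when violations are frequent and differ when they are rare. A target of $10^{-3}$ requires $\gamma D^2\approx13.8$ by the Rayleigh formula, but only $4.74$ by (4).

## VIII. Conclusions

For a common deadline and regular i.i.d. service times, an online replication policy can be asymptotically optimal on all traffic exactly when the failure rate is decreasing. In that case cyclic BETA suffices, with a gap of at most $\sqrt{8/N}$. Two questions remain open: whether another online policy has gap $o(N^{-1/2})$ for all DFR distributions, and how small the constant gap can be made outside that class.

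## Appendix A: Proof of Theorem 1

The hyperplanes $\theta_i-\theta_j\in\mathbb Z$, $0\le i<j\le m$, cut $\mathbb R^m$ into the simplices of the Freudenthal triangulation. The cone $\mathcal C$ is a union of these simplices. Put $e_0=-\mathbf 1$. We use two standard facts [17].

- The vertices of a simplex are the integer points of a closed walk that takes each of the steps $e_0,\dots,e_m$ once.
- Exchanging two cyclically consecutive steps replaces the vertex between them, and gives the adjacent simplex across the opposite facet.

A point of a simplex has the form $\theta=R^0+y$, where $R^0$ is the smallest vertex and $y\in[0,1]^m$ is nonincreasing in the order of the steps. Hence $\lfloor\theta+x\mathbf 1\rfloor$ is a vertex for every $x\in[0,1)$, and its mean is $\theta$. So $A$ and $Q$ are continuous and affine on each simplex. By Lemma 2, the images of the simplices form a locally finite triangulation of $\mathbb R_+^m$, on which $\Phi$ is continuous and piecewise affine.

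Fix a simplex $\sigma\subset\mathcal C$, and write $\Phi(a)=c-p\cdot a$ on $A(\sigma)$. Regard $p_j$ as the price of a vehicle at epoch $j$. With $p_{m+1}=n_{m+1}=1$, define

$$C(R)=Q(R)+p\cdot A(R)=\sum_{l=1}^{m+1}p_ln_lU_l(R).$$

Then $C=c$ at the vertices of $\sigma$.

**Lemma 3.** *The function $\Phi$ is convex. For every $\sigma$ we have $p\ge0$ and $\Phi(a)\ge c-p\cdot a$ for all $a\ge0$. In particular, $C(R)\ge c$ for every schedule $R$.*

*Proof.* **Step 1: the prices are nonnegative.** For $1\le j<m$, adding $e_j$ to a schedule moves one replica from epoch $j+1$ to epoch $j$. Adding $e_m$ adds a replica at epoch $m$. In both cases, $U_l$ is multiplied for $l>j$ by

$$\rho_{jl}=\frac{S(t_l-t_j)}{S(t_l-t_{j+1})}\le1 .$$

Let $d_l$ be the resulting change in the $l$-th term of $C$. Then

$$C(R+e_j)-C(R)=\sum_{l\ge j}d_l,\qquad d_j=p_jU_j(R),$$

and $d_l\le0$ for each $l>j$ with $p_l\ge0$. For every $j\ge1$, some edge of $\sigma$ has direction $e_j$, and the sum vanishes on that edge. Backward induction on $j$ gives $p_j\ge0$.

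**Step 2: a weighted exchange inequality.** Let $0\le i<j\le m$, and suppose that $R$, $R+e_i$, $R+e_j$ and $R+e_i+e_j$ are schedules. Adding $e_0$ removes a replica from epoch $1$, so put $\rho_{0l}=1/S(t_l-t_1)$.

Replacing $R$ by $R+e_i$ leaves $n_l$ unchanged for $l>j$, and multiplies $U_l$ by $\rho_{il}$ for $l\ge j$. It therefore multiplies each $d_l$ by $\rho_{il}$. Moreover, $\rho_{il}$ is nondecreasing in $l$. For $i=0$ this holds because $S$ is nonincreasing, and for $i\ge1$ because $K$ is concave. Since $d_l\le0$ for $l>j$,

$$C(R+e_i+e_j)-C(R+e_i)=\sum_{l\ge j}\rho_{il}d_l\le\rho_{ij}\big[C(R+e_j)-C(R)\big]. \tag{5}$$

**Step 3: convexity.** Let $\sigma'\subset\mathcal C$ share a facet with $\sigma$. For some $R$ and $i<j$, both simplices contain $R$ and $R+e_i+e_j$, and their two unshared vertices are $R+e_i$ and $R+e_j$. Inequality (5) becomes

$$\big[C(R+e_i)-c\big]+\rho_{ij}\big[C(R+e_j)-c\big]\ge0 .$$

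One bracket is zero, so $C\ge c$ at the new vertex of $\sigma'$. Hence $\Phi(a)\ge c-p\cdot a$ on $A(\sigma')$.

This holds for every adjacent pair. So the slope of $\Phi$ never decreases along a segment that crosses facets transversally and avoids all lower-dimensional faces. Such segments are dense, and $\Phi$ is convex by continuity. A convex function dominates each of its affine pieces, so $\Phi(a)\ge c-p\cdot a$ everywhere. Taking $a=A(R)$ gives $C(R)\ge c$. ∎

Since every piece has $p\ge0$, the function $\Phi$ is nonincreasing. Given $a$, choose $\sigma$ containing $A^{-1}(a)$. Every plan satisfies

$$\mathbb EQ(R)\ge c-p\cdot\mathbb EA(R)\ge c-p\cdot a=\Phi(a),$$

and the cyclic plan attains this value. ∎

## Appendix B: Proof of Theorem 2

The lower bound follows from Lemma 1 and Theorem 1. For the upper bound we choose prices after seeing the run. The loss is then bounded by a sum of martingale differences whose weights depend on the future. A monotonicity property of the weights controls this sum.

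**Step 1: inspections.** Use one epoch per vehicle. Number the steps of the scan $\varphi=1,2,\dots$, including those that skip a finished task. Inspection $\varphi$ concerns the task congruent to $\varphi$ modulo $N$, and takes place at an epoch $J_\varphi$. Let $X_\varphi$ indicate that the task is then unfinished. Thus

$$J_1=1,\qquad J_{\varphi+1}=\min(J_\varphi+X_\varphi,\ m+1).$$

Stop after $N$ inspections at epoch $m+1$. Stop early if $N$ inspections at one epoch $j\le m$ all find finished tasks. There are at most $N(m+1)$ inspections.

Let $h_\varphi$ be the multiset $\{J_{\varphi-rN}:r\ge1,\ \varphi-rN\ge1\}$, viewed as a schedule. Put $u_\varphi=U_{J_\varphi}(h_\varphi)$, and set $X_\varphi=u_\varphi=1$ for $\varphi\le0$. Both $J_\varphi$ and $u_\varphi$ are predictable, that is, determined by $X_1,\dots,X_{\varphi-1}$.

If $X_{\varphi-N}=1$, the task received a replica at each earlier inspection. The past then reveals only one fact about these replicas: none had returned by the previous inspection. Hence

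$$\eta_\varphi=X_\varphi-X_{\varphi-N}\,\frac{u_\varphi}{u_{\varphi-N}} \tag{6}$$

is a martingale difference. Set it to zero after the process stops.

**Step 2: prices chosen in hindsight.** Let $f$ be the number of tasks unfinished at $D$. An early stop gives $f=0$. In Steps 2 and 3, suppose there is no early stop.

Let $N\theta_j$ be the number of inspections at epochs up to $j$. The inspections of task $i$ at epochs $1,\dots,m$ form the schedule

$$R(i)=\Big\lfloor\theta+\tfrac{N-i}{N}\mathbf 1\Big\rfloor .$$

These schedules are all vertices of a simplex containing $\theta$. Take its $p$, $c$ and $C$. Then

$$\sum_\varphi p_{J_\varphi}X_\varphi=\sum_{j\le m}p_j+f,\qquad\sum_\varphi p_{J_\varphi}u_\varphi=\sum_iC(R(i))=Nc .$$

Lemma 3 gives $N\Phi\ge Nc-\sum_{j\le m}p_j$. By (6), $X_\varphi/u_\varphi-1=\sum_{r\ge0}\eta_{\varphi-rN}/u_{\varphi-rN}$. Here and below, sums run over existing inspections. Therefore

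$$f-N\Phi\le\sum_\varphi p_{J_\varphi}(X_\varphi-u_\varphi)=\sum_\varphi\eta_\varphi v_\varphi, \tag{7}$$

where

$$v_\varphi=\frac1{u_\varphi}\sum_{r\ge0}p_{J_{\varphi+rN}}\,u_{\varphi+rN}.$$

**Step 3: monotone weights.** Define

$$\ell_\varphi=\log\frac{U_{J_\varphi}(h_{\varphi+1})}{U_{J_{\varphi+1}}(h_{\varphi+1})}\ge0,\qquad\Lambda_\varphi=\sum_{\psi<\varphi}\ell_\psi .$$

The process $\Lambda_\varphi$ is predictable, and is defined on every run.

**Lemma 4.** *We have $u_\varphi\le e^{-\Lambda_\varphi}$ on every run. Without an early stop, $0\le v_\varphi\le1$ and $v_\varphi e^{-\Lambda_\varphi}$ is nonincreasing in $\varphi$.*

*Proof.* Suppose that $\varphi\le\psi$, that all elements of $h_\psi$ are at most $j$, and that $j\le l$. Then

$$\frac{U_l(h_\psi)}{U_j(h_\psi)}\le\frac{U_l(h_\varphi)}{U_j(h_\varphi)}. \tag{8}$$

To see this, pair $J_{\varphi-rN}$ with $J_{\psi-rN}$, which is no smaller. By DFR, $S(t_l-s)/S(t_j-s)$ is nonincreasing in $s\le t_j$. Unpaired factors are at most one.

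Write $u_\varphi$ as the product, over $\psi<\varphi$, of the task's conditional survival probabilities from epoch $J_\psi$ to epoch $J_{\psi+1}$. On this interval its history is $h_{\psi'}$, where $\psi'\ge\psi+1$ is its next inspection. By (8), the factor is at most $e^{-\ell_\psi}$. This proves the first claim.

For a multiset $h$ of epochs at most $\min(j,m)$, define the optimal remaining cost

$$V_j(h)=\inf_{h'}\frac{\sum_{l\in h'}p_lU_l(h+h')+U_{m+1}(h+h')}{U_j(h)},$$

where $h'$ ranges over finite multisets in $\{j,\dots,m\}$. Since $p\ge0$ and $h'$ may be empty, $0\le V_j(h)\le1$.

The numerator differs from $C(h+h')$ by a term that depends only on $h$. By Lemma 3, each $R(i)$ minimizes $C$ over all schedules. So whenever $R(i)$ splits as $h+h'$ at epoch $j$, this $h'$ attains the infimum. Splitting at epoch $J_\varphi$ for the tasks of inspections $\varphi$ and $\varphi+1$ gives

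$$v_\varphi=V_{J_\varphi}(h_\varphi),\qquad e^{-\ell_\varphi}v_{\varphi+1}=V_{J_\varphi}(h_{\varphi+1}).$$

For each fixed $h'$, inequality (8) compares the two ratios term by term. Hence $e^{-\ell_\varphi}v_{\varphi+1}\le v_\varphi$. ∎

**Step 4: a maximal inequality.** For $b\ge0$, define the martingale

$$Z^b_n=\sum_{\varphi\le n}\eta_\varphi e^{\Lambda_\varphi}\,\mathbb I(\Lambda_\varphi\le b),\qquad Z_0^b=0.$$

Put $w_\varphi=v_\varphi e^{-\Lambda_\varphi}$, so that $w_\varphi=\int_0^\infty e^{-b}\,\mathbb I(w_\varphi>e^{-b})\,db$. By Lemma 4, the set $\{\varphi:w_\varphi>e^{-b}\}$ is an initial segment on which $\Lambda_\varphi\le b$. Thus (7) gives

$$f-N\Phi\le\int_0^\infty e^{-b}\max_{n\ge0}Z^b_n\,db . \tag{9}$$

The right side is nonnegative, so (9) also holds after an early stop.

To bound the variance, let $g(u)=\min(u^{-2},e^{2b})$ and $G(u)=\int_0^ug$. Then $G(1)\le2e^b$. Since $u^2g(u)$ is nondecreasing, for $0<u\le u'$ we have

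$$G(u')-G(u)\ge g(u)\,\frac{u(u'-u)}{u'} .$$

Take $u=u_\varphi$ and $u'=u_{\varphi-N}$. By Lemma 4, $e^{2\Lambda_\varphi}\mathbb I(\Lambda_\varphi\le b)\le g(u)$. The conditional variance of the $\varphi$-th increment of $Z^b$ is therefore at most

$$X_{\varphi-N}\frac u{u'}\Big(1-\frac u{u'}\Big)g(u)\le X_{\varphi-N}\frac{G(u')-G(u)}{u'}.$$

By (6), the right side is the conditional mean of

$$X_{\varphi-N}\frac{G(u_{\varphi-N})}{u_{\varphi-N}}-X_\varphi\frac{G(u_\varphi)}{u_\varphi}.$$

These terms telescope for each task. The total variance of $Z^b$ is thus at most $NG(1)\le2Ne^b$.

The expected maximum of a martingale started at zero is at most its final standard deviation [18]. Indeed, $W_n=\max_{r\le n}Z_r-Z_n$ satisfies $W_{n+1}=(W_n-(Z_{n+1}-Z_n))^+$. This gives $\mathbb EW_n^2\le\mathbb EZ_n^2$, while $\mathbb EW_n=\mathbb E\max_{r\le n}Z_r$.

Taking expectations in (9),

$$\mathbb Ef-N\Phi\le\int_0^\infty e^{-b}\sqrt{2Ne^b}\,db=\sqrt{8N}. \qquad ∎$$

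## Appendix C: Proof of Theorem 3

We construct a rival policy with the same value in (1) but smaller fluctuations. Let $\epsilon=4^{-5}$. Send

$$\lfloor N/2\rfloor,\qquad\lfloor2N/3\rfloor,\qquad\lfloor29N/24\rfloor,\qquad B=\lfloor3\epsilon N/2\rfloor$$

vehicles at times $0,1,2,4$. The rival acts like cyclic BETA, except that after the first $N$ assignments it moves the pointer back by $\lfloor N/2\rfloor+\lfloor2N/3\rfloor-N$ places.

Both policies observe only whether tasks are finished. We may therefore give task $i$ an independent uniform threshold $\zeta_i$, and keep it unfinished while the product of $S(\text{age})$ over its replicas exceeds $\zeta_i$.

Consider the following schedules at times $0,1,2$.

| Type | Replicas | Mean vehicles used | Unfinished at time 4 | BETA share | Rival share |
|---|---|---|---|---|---|
| 1 | $(1,1,3)$ | $(1,\frac12,\frac38)$ | $\epsilon$ | $1/3$ | $0$ |
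| 2 | $(1,0,4)$ | $(1,0,1)$ | $\epsilon$ | $1/6$ | $1/2$ |
| 3 | $(0,1,4)$ | $(0,1,2)$ | $\epsilon$ | $1/3$ | $1/6$ |
| 4 | $(0,1,3)$ | $(0,1,\frac32)$ | $4\epsilon$ | $1/6$ | $1/6$ |
| 5 | $(0,2,3)$ | $(0,2,\frac34)$ | $\epsilon$ | $0$ | $1/6$ |

Both columns of shares use $(\frac12,\frac23,\frac{29}{24})$ vehicles per task. Apply Hoeffding's inequality to the number of unfinished tasks passed by the pointer at times $1$ and $2$. Outside an event of exponentially small probability, the inspections split the tasks into consecutive blocks of the types with positive share. The block fractions converge in probability to the shares.

Charge $13.5\epsilon$, $7.5\epsilon$ and $6\epsilon$ per vehicle used at times $0,1,2$, and charge $1$ for being unfinished at time $4$. Let $W_r(\zeta)$ be the total charge of a task of type $r$. The table gives $\mathbb EW_r=20.5\epsilon$ for all five types. Direct calculation gives

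$$\frac{\mathbb EW_r^2-\epsilon}{\epsilon^2}=524.625,\quad563.25,\quad587.25,\quad507\qquad(r=1,2,3,5).$$

For example, the first value is $\frac12(13.5)^2+\frac38(21)^2+\frac18(39)^2+2\cdot39$. Let $\sigma^2$ be the share-weighted average of $\operatorname{Var}W_r$. Then

$$\sigma^2_{\rm BETA}-\sigma^2_{\rm rival}=\tfrac16\,\mathbb E\big[2W_1^2+W_3^2-2W_2^2-W_5^2\big]=\epsilon^2/2 .$$

Let $Z$ be the number of tasks unfinished at time $4$. Outside the exceptional event, all earlier vehicles are used, and their charges total $19\epsilon N+O(1)$. Hence

$$Z-B=\sum_i\big(W_{\text{type}(i)}(\zeta_i)-20.5\epsilon\big)+O(1).$$

Each block contributes an increment of a centered random walk with bounded steps. Doob's inequality gives $\mathbb E(Z-B)^2=O(N)$. By Kolmogorov's inequality, replacing the block boundaries by their deterministic approximations changes the sum by $o(\sqrt N)$ in probability. Thus $(Z-B)/\sqrt N$ is uniformly integrable and converges in law to a centered normal variable with variance $\sigma^2$.

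No earlier replica can return after time $4$. Both policies spread the last $B$ vehicles evenly, and each of these returns by time $5$ with probability $1/2$. Given $Z\ge B/2$, the expected number of missed tasks is

$$\tfrac12B+\tfrac34(Z-B)+\tfrac14(Z-B)^+ .$$

The event $Z<B/2$ has probability $O(1/N)$ by Chebyshev's inequality. For either policy, therefore,

$$NP_\pi=\frac B2+\frac{\sigma\sqrt N}{4\sqrt{2\pi}}+o(\sqrt N).$$

Since $\sigma_{\rm BETA}>\sigma_{\rm rival}$, the theorem follows. ∎

## Appendix D: Proof of Theorem 4

Consider batches of sizes $a_j>0$ at distinct times $t_j$. A *test* is a pair $(j,d)$ with $d>t_j+\tau$. A plan *passes* the test if it minimizes $\mathbb E\prod_{i\le j}S(d-t_i)^{n_i}$ among all plans. We first show that a good online policy would give a plan passing all tests. We then construct tests that no plan passes.

**Lemma 5.** *If some batches and finitely many tests admit no plan that passes every test, then the conclusion of Theorem 4 holds.*

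*Proof.* The set of plans is tight. Indeed, bounds on $n_1,\dots,n_{j-1}$ bound $U_j$ below, and Markov's inequality then controls $n_j$. The set is closed by Fatou's lemma, hence compact. Each test objective is continuous and attains a positive minimum $u^*$. So there is $\epsilon\in(0,1)$ such that every plan has value at least $u^*+\epsilon$ in some test.

Fix $D>\tau+\max d$ and a large integer $B$. The traffic for test $(j,d)$ has $\lfloor Na_i\rfloor$ vehicles at $t_i$ for $i\le j$, followed by $BN$ vehicles at time $d$.

Given an online policy, take its induced plan on the full list of batches. Choose a test $(j,d)$ in which this plan has value $u\ge u^*+\epsilon$. By Lemma 1, the plan induced on the traffic for that test has the same law of $(n_1,\dots,n_j)$.

Put $U=\prod_{i\le j}S(d-t_i)^{n_i}$ and $\kappa=K(D-d)>0$. On the test traffic,

$$Q\ge U\exp\Big(-K(D)\sum_{i\le j}n_i-\kappa n_{j+1}\Big).$$

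Also $\mathbb E[Un_i]\le a_i$ for $i\le j$, and $\mathbb E[Un_{j+1}]\le B$. Jensen's inequality, under the law weighted by $U/u$, gives

$$P_\pi\ge u\exp\Big(-\frac{K(D)\sum_ia_i+\kappa B}{u}\Big). \tag{10}$$

The right side increases with $u$, so we may replace $u$ by $u^*+\epsilon$.

A prescient policy can initially ignore a fraction $\epsilon/4$ of the tasks, and draw independent schedules for the others from a plan that passes the test. By the law of large numbers, with probability tending to one, the vehicles suffice and at most $(u^*+\epsilon/2)N$ tasks remain at time $d$. Spreading the last batch evenly gives

$$\limsup_{N\to\infty}P^*\le\exp\Big(-\kappa\Big\lfloor\frac B{u^*+\epsilon/2}\Big\rfloor\Big).$$

For large enough $B$, this is strictly below the bound (10) with $u=u^*+\epsilon$, for each of the finitely many tests. ∎

Let $k=K'$, with $k=0$ on $(0,\tau)$, and put $\Delta(x,z)=k(x+z)-k(x)$.

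**Lemma 6.** *There are $x>0$ with $x,2x\ne\tau$ and $z>\tau$ such that $\Delta(x,z)>0$ and one of the following holds:*

- *(a) $\Delta(x,z')<0$ for some $z'>\tau$;*
- *(b) $\Delta(2x,z)>0$.*

*Proof.* If $\tau>0$, choose $z>\tau$ with $k(z)>0$ and take $x$ small. This gives (b).

Let $\tau=0$. Since $K$ is not concave, $k(y)<k(z)$ for some $0<y<z$. If $k$ exceeds $k(y)$ somewhere on $(0,y)$, continuity gives $x<y$ with $k(y)<k(x)<k(z)$. Then $\Delta(x,\cdot)$ takes both signs, which is case (a). Otherwise $k\le k(y)$ on $(0,y)$, and every small $x$ has $\Delta(x,z)>0$ and $\Delta(2x,z)>0$. ∎

We use one observation repeatedly. Fix a test $(j,d)$ and group the tasks by their schedules before epoch $j$. The *need* of a group is its probability of being unfinished at $d$ without further replicas, given that it is unfinished at $t_j$.

Let $q=S(d-t_j)<1$. An $r$-th new replica for a group of need $w$ lowers the test objective by $wq^{r-1}(1-q)$ per unit of vehicles used. So batch $j$ lowers it by at most

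$$a_j(1-q)w_{\max}. \tag{11}$$

Suppose that one group has strictly the greatest need, and that its unfinished mass is at least $a_j$. Then (11) is attainable, and passing the test forces the whole batch onto that group, at most one replica per task.

Let $\delta>0$ be small and put $d_0=x+z$. We use $S(t-\delta)=S(t)(1+k(t)\delta)+o(\delta)$ for $t>0$, $t\ne\tau$. Suppose that a plan passes all the tests below.

*Batches 1 and 2* have size $1/2$ and come at times $0$ and $\delta$. Tests $(1,d_0)$ and $(2,d_0)$ force two groups of mass $1/2$. Group $\alpha\in\{0,1\}$ has one replica, launched at time $\alpha\delta$.

*Batch 3* has size $S(x-\delta)/2$ and comes at time $x$. In test $(3,d_0)$, the need of group $\alpha$ is proportional to $1+\alpha\delta\Delta(x,z)+o(\delta)$. So every unfinished task of group $1$ gets one replica, and group $0$ gets none. In case (a), group $0$ has the greater need in test $(3,x+z')$. The plan fails that test, and Lemma 5 applies. Assume (b) from now on.

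*Batch 4* has size $S(x+\delta)/2$ and comes at time $x+\delta$. In test $(4,d_0)$, the ratio of the need of group $1$ to that of group $0$ tends to $S(z)<1$. So every unfinished task of group $0$ gets one replica.

Say that a task has type $(\alpha,\alpha')$ if its replicas are scheduled at times $\alpha\delta$ and $x+\alpha'\delta$. We have forced the types $(0,1)$ and $(1,0)$, each with mass $1/2$.

*Batch 5* has size $a_5=S(x)S(2x)/4$ and comes at time $2x$. Consider test $(5,2x+z)$. Without batch 5, type $(\alpha,\alpha')$ has objective

$$S(2x+z-\alpha\delta)\,S(x+z-\alpha'\delta)=c_0+\delta(c_1\alpha+c_2\alpha')+o(\delta), \tag{12}$$

for constants $c_0,c_1,c_2$. For a constant $w>0$, its need is

$$w\big[1+\delta\alpha\Delta(2x,z)+\delta\alpha'\Delta(x,z)\big]+o(\delta). \tag{13}$$

Compare the forced plan with the alternative that gives mass $1/2$ to each of the types $(0,0)$ and $(1,1)$. By (12), the two have the same objective before batch 5, up to $o(\delta)$.

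The alternative uses $S(x)/2$ vehicles at each of epochs 3 and 4. It has a surplus at epoch 3 and a deficit at epoch 4, both equal to $S(x)k(x)\delta/2+o(\delta)$. To make it feasible, change a mass $O(\delta)$ from type $(1,1)$ to type $(1,0)$, and delete the second replica from a mass $o(\delta)$. This changes the objective by $o(\delta)$.

Now give batch 5 to type $(1,1)$, whose unfinished mass is $2a_5+o(1)$. By (11) and (13), the alternative beats the forced plan by at least

$$a_5(1-S(z))\,w\,\delta\min\{\Delta(x,z),\Delta(2x,z)\}-o(\delta).$$

This is positive for small $\delta$. So no plan passes all five tests, and Lemma 5 completes the proof. ∎

## Appendix E: Proof of Theorem 5

Picard iteration gives a unique continuous solution of (3) on a maximal interval $[0,D_c)$. The iterates started from zero increase to this solution. They are nondecreasing in $t$ and in the kernel. Hence $H$ has both monotonicity properties, and it tends to infinity at $D_c$ if $D_c<\infty$.

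By Theorem 2 and bounded convergence, it suffices to show that $\Phi\to e^{-H(D)}$ in probability. Let $\mu_N$ put mass $\beta/N$ at each vehicle arrival time. The mean of $\mu_N[0,t]$ tends to $\gamma t$, and its variance is $O(\beta/N)$. So $\mu_N[0,t]\to\gamma t$ uniformly on $[0,D]$, in probability. We may therefore fix a sequence of traffics along which this convergence holds.

Let $\theta=A^{-1}(\mathbf 1/N)$, and define the continuous nondecreasing function

$$H_N(t)=\sum_jK\big((t-t_j)^+\big)(\theta_j-\theta_{j-1}).$$

For $R=\lfloor\theta+x\mathbf 1\rfloor$ we have $|R_j-\theta_j|\le1$. Summation by parts gives, for $t\le D$,

$$\Big|\sum_jK\big((t-t_j)^+\big)n_j-H_N(t)\Big|\le K(D)=O(\beta).$$

Thus $\Phi=e^{-H_N(D)+O(\beta)}$. The equation $A_j(\theta)=1/N$ gives $\theta_j-\theta_{j-1}=e^{H_N(t_j)+O(\beta)}/N$, uniformly in $j$. Therefore

$$H_N(t)=\int_{[0,t)}K_0(t-s)\,e^{H_N(s)+O(\beta)}\,\mu_N(ds). \tag{14}$$

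Fix $T\le D$ with $T<D_c$. The functions $s\mapsto K_0(t-s)e^{H(s)}$ on $[0,t]$, for $t\le T$, are uniformly bounded and have uniformly bounded variation. Their integrals against $\mu_N$ thus converge uniformly to $H(t)$.

Subtract (3) from (14). For $t\le T$, up to the first time that $H_N$ reaches $H(T)+1$,

$$|H_N(t)-H(t)|\le o(1)+K_0(D)e^{H(T)+1}\int_{[0,t)}|H_N-H|\,d\mu_N .$$

The discrete Gronwall inequality makes the left side $o(1)$ uniformly. So for large $N$ the level $H(T)+1$ is not reached by time $T$, and $H_N(T)\to H(T)$.

If $D<D_c$, take $T=D$. Otherwise $H_N(D)\ge H_N(T)$ for every $T<D_c$, and letting $T\uparrow D_c$ gives $H_N(D)\to\infty$. ∎
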